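# METRIC REGULARITY AND THE FAILURE OF SECOND ORDER TRANSFER FOR LORENTZ INVARIANT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g=f\circ\beta$ be a Lorentz invariant function on $\mathbb R^n\times\mathbb R$, $n\ge2$. Its regular, limiting and Clarke subdifferentials at a point are determined by those of the symmetric function $f$. We show that this fails for the second order subdifferential and for the Clarke generalized Hessian, even when $f$ is rational and, near the point, strongly convex with Lipschitz gradient. Metric regularity of the subdifferential also fails to pass from $f$ to $g$, and we compute the exact modulus. Suppose that the point and the subgradient lie on the axis and that $f$ is continuously prox-regular there. Then $\partial g$ is metrically regular if and only if $\partial f$ is *strongly* regular. Under the same assumptions, metric regularity and strong regularity coincide for the sum of $\partial g$ and any $C^1$ map. No semialgebraicity or directional differentiability is required.

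**Key words and phrases:** Lorentz cone, metric regularity, Aubin property, strong regularity, second order subdifferential, generalized Hessian.

**AMS Subject Classification.** Primary 49J52, 49J53; Secondary 90C31, 30C65.

## 1. Introduction and notation

Throughout, $n\ge2$, the function $f:\mathbb R^2\to(-\infty,+\infty]$ is symmetric and lower semicontinuous, and
$$g=f\circ\beta,\qquad \beta(x,t)=\tfrac1{\sqrt2}(t+\|x\|,\,t-\|x\|),\qquad (x,t)\in\mathbb R^n\times\mathbb R .$$
It is convenient to replace $f$ by the *profile*
$$F(r,t)=f\big((t+r)/\sqrt2,\,(t-r)/\sqrt2\big).$$
This is an orthogonal change of variables, so each property considered below holds for $f$ exactly when it holds for $F$. The profile is even in $r$, and $g(x,t)=F(\|x\|,t)$. We call $g$ the *lift* of $F$, and $\{0\}\times\mathbb R$ the *axis*.

Sendov [20] expressed the first order subdifferentials of $g$ through those of $f$. For the limiting subdifferential, [20, Theorem 9.1] says that
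$$\operatorname{gph}\partial g=\{((ru,t),(au,b)) : (a,b)\in\partial F(r,t),\ \|u\|=1\}.\tag{1.1}$$
Such formulae are now known in Euclidean Jordan algebras [13] and in spectral decomposition systems [2]. For functions of eigenvalues there are also transfer theorems for prox-regularity [4] and, under suitable assumptions, for parabolic regularity [15] and twice epi-differentiability [5].

Our aim is to show where this principle stops. We prove three results.

* There is no analogue of (1.1) for the second order subdifferential or for the generalized Hessian. Two profiles can share both objects at the origin while the gradient of one lift is locally bi-Lipschitz and the gradient of the other is not open on any neighbourhood of the origin (Theorems 6.1 and 6.2).
* The regularity modulus of $\partial g$ is the maximum of the modulus of $\partial f$ and one explicit ratio. That ratio can be infinite (Theorem 2.1 and Example 2.3).
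* At a point and subgradient on the axis, and for continuously prox-regular $f$, no $C^1$ perturbation of $\partial g$ is metrically regular without being strongly regular (Theorem 5.1). In this setting the transfer of metric regularity therefore fails for *every* $f$ whose subdifferential is metrically regular but not strongly regular.

Dontchev and Rockafellar [6] proved that the two regularity properties agree for variational inequalities over polyhedra. The equivalence was studied for second order cone programs in [16] and established for them in [3]. It was extended to $C^2$-cone reducible sets in [14], using degree theory. For general functions it is false: Kummer found a piecewise quadratic counterexample in the plane [12, Example BE.4].

Theorem 5.1 overlaps with [3, 14, 16] for one Lorentz cone at its vertex with zero multiplier. It does not treat products of cones. On the other hand, it allows every closed proper convex Lorentz invariant function, whose singularities may accumulate at the reference point. Fusek's theorem on isolated solutions [8] requires directional differentiability and is not available here. We use instead path lifting and planar topology, ideas taken from the theory of Lipschitz quotient maps [1, 11].

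A set-valued map $H$ is *metrically regular* at $(\bar z,\bar v)\in\operatorname{gph}H$ if there is a $\kappa$ with the following property. For all $(z,v)\in\operatorname{gph}H$ near $(\bar z,\bar v)$ and all $v'$ near $\bar v$, some $z'\in H^{-1}(v')$ satisfies
$$\|z'-z\|\le\kappa\|v'-v\|.$$
This is the Aubin property of $H^{-1}$; see [7, Section 3E] for equivalent definitions. The infimum of such $\kappa$ is denoted by $\operatorname{reg}H$, and is $+\infty$ if there is none. The map is *strongly regular* if, in addition, $H^{-1}$ has a single-valued localization at $(\bar v,\bar z)$.

For a $C^{1,1}$ function $G$, the *second order subdifferential* is
$$\partial^2G(z)(w)=\partial\langle w,\nabla G\rangle(z).$$
The *generalized Hessian* is the Clarke Jacobian of $\nabla G$. By the Mordukhovich criterion [19, Theorem 9.43], $\nabla G$ is metrically regular at $z$ if and only if $0\in\partial^2G(z)(w)$ implies $w=0$.

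The letter $u$ always denotes a unit vector of $\mathbb R^n$. With $\delta=\langle u,u'\rangle$ we have
$$\|ru-r'u'\|^2=(r-r')^2+2(1-\delta)rr'=\tfrac{1+\delta}2(r-r')^2+\tfrac{1-\delta}2(r+r')^2.\tag{1.2}$$
The last expression gives the following fact.

LEMMA 1.1. *Let $(R,T)$ be a Lipschitz map from a disc centred on the line $r=0$ into $\mathbb R^2$, with $R$ odd and $T$ even in $r$. Then $(ru,t)\mapsto(R(r,t)u,T(r,t))$ is well defined and Lipschitz with the same constant.*

## 2. The regularity modulus

Fix $(\bar a,\bar b)\in\partial F(\bar r,\bar t)$ and a unit vector $\bar u$. We consider $\partial F$ at this pair and $\partial g$ at $((\bar r\bar u,\bar t),(\bar a\bar u,\bar b))$. The pair is called *axial* if $\bar r=\bar a=0$.

Let $\chi$ be the infimum of the $\kappa\ge0$ such that
$$|r|\le\kappa|a|\quad\text{for all }((r,t),(a,b))\in\operatorname{gph}\partial F\text{ near the reference pair}.\tag{2.1}$$

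THEOREM 2.1 (Regularity modulus). *We have*
$$\operatorname{reg}\partial g=\max\{\operatorname{reg}\partial F,\ \chi\}.$$

*Proof.* Suppose that $\partial g$ is metrically regular with constant $\kappa$, and take $((r,t),(a,b))\in\operatorname{gph}\partial F$ near the reference pair. We apply the definition at $((r\bar u,t),(a\bar u,b))$ with several targets.

The target $(a'\bar u,b')$ gives a solution $(x',t')$. If $a'\ne0$, then (1.1) gives $x'=r'\bar u$ with $(a',b')\in\partial F(r',t')$. If $a'=0$, this inclusion holds for both values $r'=\pm\|x'\|$, and one of them satisfies $|r'-r|\le\|x'-r\bar u\|$. Hence $\operatorname{reg}\partial F\le\kappa$.

If $a\neq0$, use the target $(au',b)$, where $u'$ makes a small angle $\theta$ with $\bar u$. Every solution has $x'\in\mathbb Ru'$. Thus $|r|\sin\theta\le\kappa|a|\theta$, and letting $\theta\downarrow0$ gives $|r|\le\kappa|a|$. If $a=0$, use $(\varepsilon u',b)$ with $u'\perp\bar u$. Then $|r|\le\kappa\varepsilon$ for all small $\varepsilon>0$, so $r=0$. Hence $\chi\le\kappa$.

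Conversely, let $\kappa>\max\{\operatorname{reg}\partial F,\chi\}$. Write a point of $\operatorname{gph}\partial g$ near the reference pair as in (1.1). After changing the signs of $r,a,u$ if necessary, $((r,t),(a,b))$ is near the reference pair for $F$. Write a nearby target as $(a'u',b')$ with $aa'\ge0$; then $a'$ is near $\bar a$.

Choose $(r',t')\in(\partial F)^{-1}(a',b')$ with
$$(r-r')^2+(t-t')^2\le\kappa^2\big((a-a')^2+(b-b')^2\big).$$
By (2.1), $rr'\le\kappa^2aa'$. Now (1.2) yields
$$\|(r'u',t')-(ru,t)\|\le\kappa\|(a'u',b')-(au,b)\|.\qquad\square$$

COROLLARY 2.2. *At an axial pair, $\partial g$ is strongly regular if and only if $\partial F$ is. In that case their moduli are equal.*

*Proof.* Let $\partial F$ be strongly regular. Its local inverse is Lipschitz with any constant $\kappa>\operatorname{reg}\partial F$. If it sends $(a,b)$ to $(r,t)$, then it sends $(-a,b)$ to $(-r,t)$. Hence (2.1) holds, and Theorem 2.1 applies. Local uniqueness for $(\partial g)^{-1}$ follows from (1.1). The converse follows from Theorem 2.1 and (1.1) as well. □

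EXAMPLE 2.3. Let $F_0(0,0)=0$ and
$$F_0(r,t)=\frac{r^4-6r^2t^2+t^4}{r^2+t^2}.$$
In polar coordinates $(r,t)=s(\cos\theta,\sin\theta)$ this is $s^2\cos4\theta$, so $F_0$ is $C^{1,1}$. Its Hessian $H(\theta)$, written in the polar frame, is
$$\begin{pmatrix}2\cos4\theta&-4\sin4\theta\\-4\sin4\theta&-14\cos4\theta\end{pmatrix}.$$
The determinant is at most $-16$.

The function $\langle w,\nabla F_0\rangle$ is odd and positively homogeneous, so it has a regular subgradient at the origin only if it is linear. Therefore
$$\partial^2F_0(0)(w)=\{H(\theta)w:\theta\in[0,2\pi]\},\tag{2.2}$$
and $\nabla F_0$ is metrically regular at the origin. However,
$$\frac{\partial F_0}{\partial r}=\frac{2r(r^4+2r^2t^2-7t^4)}{(r^2+t^2)^2}$$
vanishes when $r^2=(2\sqrt2-1)t^2$. Thus $\chi=+\infty$, and the gradient of the lift $g_0$ is not metrically regular at the origin.

Near a point $(ru,t)$ over one of these zeros, with $r\ne0$, the vector $\nabla_xg_0$ is a multiple of a unit vector close to $u$. It therefore omits all nonzero vectors orthogonal to $u$. So $\nabla g_0$ is not an open map on any neighbourhood of the origin.

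## 3. Covering functions in the plane

Call a continuous map $\Theta$ on an open subset $O$ of a Euclidean space *covering* if
$$\Theta(B(z,s))\supseteq B(\Theta(z),s)\quad\text{for every closed ball }B(z,s)\subset O.$$
We use three standard properties.

**(C1)** If $\Theta$ is covering and $\|d\|=1$, the ray $s\mapsto\Theta(z)+sd$ has a $1$-Lipschitz lift starting at $z$. The lift can be continued as long as it stays in a compact subset of $O$. To obtain it, lift finer and finer partitions and apply the Arzelà–Ascoli theorem; compare [1].

**(C2)** If $\Theta$ is covering and $\|w\|=1$, all regular subgradients of $\langle w,\Theta\rangle$ have norm at least $1$. Hence so do all limiting subgradients.

**(C3)** A continuous real function $h$ is covering if all regular subgradients of $h$ and $-h$ have norm at least $1$. Indeed, for $0<\theta<1$ and $\delta>0$, the functions $\pm h+\theta(\|\cdot-z\|^2+\delta^2)^{1/2}$ attain their minima over $B(z,s)$ on its boundary. Let $\theta\uparrow1$ and $\delta\downarrow0$, and use the intermediate value theorem.

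Let $D$ be the closed unit disc. Two paths in $D$ whose endpoints alternate on the boundary circle must meet. We also need the Hex theorem [9] in the following form. If two relatively open sets cover a square, then the first contains a path from left to right or the second contains a path from top to bottom.

Fix $L\ge1$. Let $\mathcal C_L$ be the class of $L$-Lipschitz covering functions $h$ on the open disc of radius $2$ with $h(0)=0$.

DEFINITION 3.1. *A function $h\in\mathcal C_L$ is $\varepsilon$-split if, for some $\ell$, two distinct components of $\{\zeta\in D:h(\zeta)>\ell\}$ meet $\varepsilon D$.*

LEMMA 3.2. *Put $C=3(L+1)^2$. Let $h\in\mathcal C_L$ be $\varepsilon$-split, where $3C\varepsilon<1$.*

*(i) There are four paths in $D$ from the origin to points $o_1,n_1,o_2,n_2$, lying in this cyclic order on the boundary circle, such that*
$$h(\zeta)\ge\|\zeta\|-C\varepsilon\ \text{ on the paths to }o_1,o_2,\qquad h(\zeta)\le-\|\zeta\|+C\varepsilon\ \text{ on the paths to }n_1,n_2.$$

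*(ii) Every $h'\in\mathcal C_L$ with $|h'(\zeta)-h(\zeta)|\le\|\zeta\|/2$ on $D$ is $3C\varepsilon$-split.*

*Proof.* **Part (i).** Put $K=L+1$. Let $\zeta_1,\zeta_2\in\varepsilon D$ lie in distinct components of $\{h>\ell\}$. The value $\ell$ is attained on the segment between them, so $|\ell|\le L\varepsilon$.

By (C1), from $\zeta_i$ there is a $1$-Lipschitz path along which $h$ increases at unit rate. Since $h$ is bounded, this path reaches the boundary circle. Let $o_i$ be the first point at which it does. Prefix the segment $[0,\zeta_i]$, and let $\Gamma$ be the union of the two resulting paths. Then
$$h(\zeta)\ge\|\zeta\|-K\varepsilon\quad\text{on }\Gamma.\tag{3.1}$$

The points $o_1,o_2$ lie in distinct components of $\{h>\ell\}$. Choose small boundary arcs about them on which $h>K\varepsilon$. The sets $\{h>\ell\}$ and $\{h<K\varepsilon\}$ cover $D$, and the first does not connect these arcs. By the Hex theorem, a path $\Delta\subset\{h<K\varepsilon\}$ joins the two complementary arcs. It meets $\Gamma$, and by (3.1) it can do so only inside $2K\varepsilon D$.

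Follow $\Delta$ from a meeting point to either of its ends. Let $\eta$ be the last point of norm $3K\varepsilon$. The remaining part of $\Delta$ misses $\Gamma$. From $\eta$, take a $1$-Lipschitz path $\gamma$ to the boundary circle along which $h$ decreases at unit rate. Then
$$h(\gamma(s))<K\varepsilon-s\le\|\gamma(s)\|-2K\varepsilon,$$
so $\gamma$ also misses $\Gamma$. Its endpoint therefore lies on the same open arc between $o_1$ and $o_2$ as the chosen end of $\Delta$.

On $\gamma$ we have $h\le-\|\zeta\|+4K\varepsilon$. On $[0,\eta]$ we have $h\le-\|\zeta\|+3K^2\varepsilon$. Since $K\ge2$, the two ends of $\Delta$ give the required paths to $n_1$ and $n_2$.

**Part (ii).** On the path from $n_1$ through the origin to $n_2$ we have $h'\le C\varepsilon$. Follow each path to $o_i$ from its last point of norm $3C\varepsilon$. On this part, $h'\ge\|\zeta\|/2-C\varepsilon>C\varepsilon$. Since the four endpoints alternate, these two parts lie in distinct components of $\{h'>C\varepsilon\}$. □

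## 4. Equivariant Lipschitz maps

The group $O(n)$ acts on $\mathbb R^n\times\mathbb R$ by $U.(x,t)=(Ux,t)$. The next theorem is the main step of the paper. The matrices $A$ and $B$ in it are arbitrary, so $\Psi$ need not have any symmetry.

THEOREM 4.1. *Let $P$ be a Lipschitz, $O(n)$-equivariant map from a ball about the origin of $\mathbb R^{n+1}$ into $\mathbb R^{n+1}$, with $P(0)=0$. Let $A,B$ be square matrices of order $n+1$. If*
$$\Psi(z)=AP(z)+Bz$$
*is metrically regular at the origin, then it is injective near the origin.*

Replacing $\Psi$ by $\kappa\Psi(\lambda\,\cdot)/\lambda$, we may assume that it is $L$-Lipschitz and covering on the open ball of radius $2$. Write $z=(\rho u,\tau)$ and $\zeta=(\rho,\tau)$, with $\rho\ge0$.

Equivariance gives $P(z)=(\alpha(\zeta)\rho u,T(\zeta))$. Here $T$ is Lipschitz, and $\alpha$ is bounded and locally Lipschitz on $\{\rho>0\}$. Thus
$$\Psi(\rho u,\tau)=\rho M(\alpha(\zeta))u+c(\zeta),\tag{4.1}$$
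where
$$M(a)\xi=(aA+B)(\xi,0),\qquad c(\zeta)=T(\zeta)Ae_{n+1}+\tau Be_{n+1}.$$

By (C2), all singular values of $D\Psi$ are at least $1$ wherever the derivative exists. For $\xi\perp u$, the derivative in the direction $(\xi,0)$ is $M(\alpha(\zeta))\xi$. Every $\xi$ is orthogonal to some $u$, so Rademacher's theorem and continuity give
$$\|M(\alpha(\zeta))\xi\|\ge\|\xi\|\qquad(\rho>0,\ \xi\in\mathbb R^n).\tag{4.2}$$
Hence the orbit over $\zeta$ is mapped onto an ellipsoid
$$E(\zeta)=\{\Psi(\rho u,\tau):\|u\|=1\}$$
lying in a hyperplane. We first show that $\Psi$ has a nonzero local degree. We then use the support functions of these ellipsoids to show that the degree is $\pm1$.

### 4.1. Isolated solutions

A map is *discrete* if its fibres consist of isolated points. We use two classical theorems about maps from a domain in $\mathbb R^N$ to $\mathbb R^N$.

* (Černavskii, Väisälä [21].) A continuous, open, discrete map has nonzero local degree, of the same sign at all points.
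* (Reshetnyak; see [18, Chapter I].) A nonconstant quasiregular map is open and discrete, with positive local degree. This applies to any Lipschitz map whose Jacobian determinant is at least $1$ almost everywhere.

LEMMA 4.2. *The map $\Psi$ is discrete, and its local degrees are nonzero and of one sign.*

*Proof.* We first work off the axis. Suppose that distinct points $z_k$ converge to $z_0=(\rho_0u_0,\tau_0)$, where $\rho_0>0$, and that $\Psi(z_k)=v$ for all $k$. By (4.2), the subspace $M(\alpha(\zeta_0))u_0^\perp$ has dimension $n-1$. Let $\Pi$ be the two-dimensional plane through $v$ orthogonal to it.

Let $O$ be a small closed ball about $z_0$. The projection $\pi(z)=\zeta$ is injective on $O\cap\Psi^{-1}(\Pi)$. Indeed, two distinct points over the same $\zeta$ have images differing by $\rho M(\alpha(\zeta))(u-u')$. The direction of $u-u'$ is close to $u_0^\perp$, so by (4.2) this difference is not parallel to $\Pi$.

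Choose three short segments $S_1,S_2,S_3\subset\Pi$ issuing from $v$ in different directions. By (C1), lift each of them from each $z_k$, inside $O$. After passing to a subsequence, the endpoints of the lifts of $S_j$ converge to a point $y_j$. The point $\pi(y_j)$ is outside the compact sets $\pi(O\cap\Psi^{-1}(S_i))$ for $i\ne j$. Choose pairwise disjoint discs $\Delta_j$ about $\pi(y_j)$ which miss those sets.

Take three large indices $k$. For each $j$, the three projected lifts of $S_j$, together with $\Delta_j$, contain a tripod whose leaves are the three points $\pi(z_k)$. Different tripods meet only at their leaves. This embeds $K_{3,3}$ in the plane, which is impossible.

So $\Psi$ is open and discrete on the ball with the axis removed. That set is connected because $n\ge2$. By the first theorem above, $\det D\Psi$ has one sign almost everywhere. Also $|\det D\Psi|\ge1$. After a reflection of the target if necessary, the second theorem applies on the whole ball. □

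The origin is thus an isolated zero of $\Psi$, and the covering property gives $\|z\|\le\|\Psi(z)\|$ near it. After one more dilation, we may assume that
$$\|\Psi(z)\|\ge\|z\|\qquad(\|z\|<2).\tag{4.3}$$
Let $d$ be the local degree at the origin. For small $v$, the local degrees of the solutions of $\Psi(z)=v$ in the unit ball sum to $d$. It therefore suffices to prove that $|d|\le1$.

### 4.2. The support functions

For a unit vector $w\in\mathbb R^{n+1}$, define on the whole disc of radius $2$
$$h_w(\rho,\tau)=\begin{cases}\max\{\langle w,v\rangle:v\in E(\rho,\tau)\},&\rho\ge0,\\ \min\{\langle w,v\rangle:v\in E(-\rho,\tau)\},&\rho\le0.\end{cases}$$
These functions are $L$-Lipschitz, vanish at the origin, and satisfy
$$|h_w(\zeta)-h_{w'}(\zeta)|\le L\|w-w'\|\,\|\zeta\|.\tag{4.4}$$

LEMMA 4.3. *Every $h_w$ belongs to $\mathcal C_L$.*

*Proof.* We have $-h_w(\rho,\tau)=h_{-w}(-\rho,\tau)$. By (C3), it is enough to show, for every $w$, that a regular subgradient $p=(p_1,p_2)$ of $h_w$ at $\zeta_0=(\rho_0,\tau_0)$ has norm at least $1$.

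**Case 1.** Suppose $\rho_0\le0$. Choose $z_0$ attaining the minimum that defines $h_w(\zeta_0)$. For small $s>0$ there is a point $(x,\tau)\in B(z_0,s)$ with $\Psi(x,\tau)=\Psi(z_0)-sw$. The point $\zeta=(-\|x\|,\tau)$ lies within $s$ of $\zeta_0$, and $h_w(\zeta)\le h_w(\zeta_0)-s$. Hence $\|p\|\ge1$.

In the remaining cases $\rho_0>0$. Put $\mu(\zeta)=\rho M(\alpha(\zeta))^Tw$, so that $h_w=\|\mu\|+\langle w,c\rangle$ near $\zeta_0$.

**Case 2.** Suppose $\mu(\zeta_0)\ne0$. Put $u_0=\mu(\zeta_0)/\|\mu(\zeta_0)\|$ and $z_0=(\rho_0u_0,\tau_0)$. Then
$$\langle w,\Psi(z)\rangle=h_w(\zeta)-\frac{\|\mu(\zeta)\|}2\left\|u-\frac{\mu(\zeta)}{\|\mu(\zeta)\|}\right\|^2=h_w(\zeta)+O(\|z-z_0\|^2).$$
So $(p_1u_0,p_2)$ is a regular subgradient of $\langle w,\Psi\rangle$ at $z_0$, and (C2) applies.

**Case 3.** Suppose $\mu(\zeta_0)=0$. Since $M$ is affine, $\mu(\zeta)=m(\zeta)e$ for a fixed unit vector $e$ and a locally Lipschitz scalar function $m$ with $m(\zeta_0)=0$. The chain rule for Lipschitz maps [19, Theorem 10.49], applied to $|m|+\langle w,c\rangle$, gives a $\sigma\in[-1,1]$ such that
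$$p\in\partial(\sigma m+\langle w,c\rangle)(\zeta_0).$$
Since $n\ge2$, there is a unit vector $u_0$ with $\langle u_0,e\rangle=\sigma$. Now
$$\langle w,\Psi(z)\rangle=\sigma m(\zeta)+\langle w,c(\zeta)\rangle+m(\zeta)\langle u-u_0,e\rangle .$$
The last term is a product of two locally Lipschitz functions vanishing at $z_0=(\rho_0u_0,\tau_0)$, so its strict derivative there is zero. Thus $(p_1u_0,p_2)\in\partial\langle w,\Psi\rangle(z_0)$, and (C2) applies again. □

LEMMA 4.4. *There is an $\varepsilon_0\in(0,1)$ such that no $h_w$ is $\varepsilon_0$-split.*

*Proof.* Since $n+1\ge3$, some unit vector $w_0$ is orthogonal to $Ae_{n+1}$ and $Be_{n+1}$. By (4.1), $h_{w_0}\ge0$ for $\rho\ge0$ and $h_{w_0}\le0$ for $\rho\le0$. So $h_{w_0}$ cannot have strictly alternating signs at four points of the unit circle. By Lemma 3.2(i), it is not $\varepsilon$-split when $3C\varepsilon<1$.

Any $w$ can be joined to $w_0$ on the sphere in $N=\lceil2\pi L\rceil$ steps of length at most $1/(2L)$. Choose $\varepsilon_0<(3C)^{-N-1}$. If $h_w$ were $\varepsilon_0$-split, then (4.4) and Lemma 3.2(ii) would make $h_{w_0}$ $(3C)^N\varepsilon_0$-split, a contradiction. □

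### 4.3. The degree

*Proof of Theorem 4.1.* Let $I$ be the closure of the range of $\alpha$ on $D\cap\{\rho>0\}$. It is a compact interval, and $M(a)$ is injective for $a\in I$ by (4.2). Append a unit normal vector to the columns of $M(a)$ to obtain a square matrix $\Lambda(a)$ with positive determinant. It depends continuously on $a$.

The function $\alpha$ need not extend continuously to the axis, so we modify it there. Write $\zeta=s(\sin\varphi,\cos\varphi)$, with $0<s\le1$ and $0\le\varphi\le\pi$. Define $\tilde\alpha(\zeta)$ by evaluating $\alpha$ after replacing $\varphi$ by the nearest point of $[\delta,\pi-\delta]$. Let $\tilde\Psi$ be given by (4.1) with $\tilde\alpha$ in place of $\alpha$. Put $c_0=(2\max_I\|\Lambda\|)^{-1}$, and choose $\delta>0$ so small that
$$\|\tilde\Psi(z)-\Psi(z)\|\le\|z\|/2,\qquad \sin\delta<c_0,\qquad 2L\sin\delta<1 .$$

Write $\Lambda(\tilde\alpha(\zeta))^{-1}c(\zeta)=(q(\zeta),k(\zeta))\in\mathbb R^n\times\mathbb R$. Then
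$$\Lambda(\tilde\alpha(\zeta))^{-1}\tilde\Psi(z)=(\rho u+q(\zeta),\,k(\zeta)).\tag{4.5}$$
On the unit sphere this map has degree $d$. This follows from (4.3) and from deforming $\tilde\alpha$ to a constant within $I$.

On the punctured closed half-disc, define the continuous complex function
$$Z(\zeta)=\|q(\zeta)\|-\rho+ik(\zeta).$$
Its modulus is the minimum over $u$ of the norm of (4.5). Hence $|Z(\zeta)|\ge c_0\|\zeta\|$. We claim that, at points where $Z$ is real,
$$Z(\zeta)<0\ \Rightarrow\ 0\in\operatorname{conv}E(\zeta),\qquad Z(\zeta)>0\ \Rightarrow\ 0\notin\operatorname{conv}E(\zeta).\tag{4.6}$$
Where $\tilde\alpha=\alpha$, both statements follow from (4.5). Elsewhere $\rho\le\|\zeta\|\sin\delta$. There $Z$ cannot be negative, since that would give $\rho\ge|Z|\ge c_0\|\zeta\|$. Also, $E(\zeta)$ has diameter at most $2L\rho<\|\zeta\|$, so (4.3) gives $0\notin\operatorname{conv}E(\zeta)$. This proves (4.6).

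On the axis, $\operatorname{Re}Z\ge0$. The punctured half-disc is simply connected, so $Z$ has a continuous argument $\vartheta$. We normalize it so that, for some integer $j$,
$$|\vartheta|\le\pi/2\ \text{ on the upper half-axis},\qquad |\vartheta-2\pi j|\le\pi/2\ \text{ on the lower half-axis}.$$

**Step 1: $|d|=|j|$.** Restrict $q$ and $k$ to the unit semicircle, parametrized by $\varphi$. A small perturbation changes neither $d$ nor $j$. We may thus assume that $q,k$ are smooth, that the zeros of $k$ are simple, and, since $n\ge2$, that $q$ has no zeros. Deform $q$ to $\|q\|e_1$ while keeping its norm fixed. This leaves $Z$ unchanged, so it creates no zero of (4.5).

The resulting map takes a value on the ray $\{(-se_1,0):s>0\}$ exactly when $u=-e_1$ and $Z$ is a negative real number. At such a point, the Jacobian of $(\rho u_2,\dots,\rho u_n,k)$ with respect to $(u_2,\dots,u_n,\varphi)$ is $\rho^{n-1}k'(\varphi)$. Up to a global sign, $d$ is therefore the signed number of crossings of the negative real axis by $Z$. That number is $\pm j$.

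**Step 2: $|j|\le1$.** Otherwise, conjugating $Z$ if necessary, assume $j\ge2$. The set
$$W=\{\zeta:\pi<\vartheta(\zeta)<3\pi\}$$
misses the axis and is relatively open in $D$. Its relative boundary consists of the origin and of points where $Z<0$. Let $W^-$ be its mirror image in $\{\rho<0\}$. By (4.6), every $h_w$ is nonpositive on the relative boundary of $W^-$.

The semicircle of radius $\varepsilon_0$ contains a point $(\rho,\tau)\in W$ with $\vartheta=2\pi$. By (4.6) and separation, there is a unit vector $w$ for which
$$h_w(\rho,\tau)\ge h_w(-\rho,\tau)>0 .$$
The component of $\{h_w>0\}\cap D$ containing $(-\rho,\tau)$ lies in $W^-$, so it does not contain $(\rho,\tau)$. Thus $h_w$ is $\varepsilon_0$-split, contrary to Lemma 4.4. □

## 5. Strong regularity

A function is *continuously prox-regular* at a pair in its subdifferential graph if it is prox-regular and subdifferentially continuous there [19, Definitions 13.27 and 13.28]. Closed proper convex functions and $C^{1,1}$ functions have this property at every pair.

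We need only the following consequence [17, Section 4]. For small $\lambda>0$, the map
$$(\zeta,v)\mapsto\zeta-\bar\zeta+\lambda(v-\bar v)\tag{5.1}$$
is a bi-Lipschitz homeomorphism from a neighbourhood of $(\bar\zeta,\bar v)$ in the subdifferential graph onto a neighbourhood of the origin.

THEOREM 5.1. *Let $F$ be continuously prox-regular at an axial pair, and let $(\bar z,\bar v)=((0,\bar t),(0,\bar b))$ be the corresponding pair for $g$. Let $k\ge0$, let $\bar p\in\mathbb R^k$, and let $\Phi$ be any $C^1$ map from a neighbourhood of $(\bar p,\bar z)$ into $\mathbb R^k\times\mathbb R^{n+1}$. Then*
$$H(p,z)=\Phi(p,z)+\{0\}\times\partial g(z)$$
*is metrically regular at $((\bar p,\bar z),\Phi(\bar p,\bar z)+(0,\bar v))$ if and only if it is strongly regular there.*

*Proof.* Assume metric regularity. Translate all reference points to the origin. This preserves Lorentz invariance because the pair is axial.

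The inverse of (5.1) for $F$ commutes with reflection in the line $r=0$. By (1.1) and Lemma 1.1, the graph of $\partial g$ near the origin is therefore parametrized by
$$\eta\mapsto(P(\eta),Q(\eta)),\qquad Q(\eta)=(\eta-P(\eta))/\lambda,$$
where $P$ is Lipschitz and $O(n)$-equivariant, with $P(0)=0$. In particular, the graph is locally closed.

Neither regularity property changes when $\Phi$ is replaced by its linearization [7, Sections 3F and 3G]. So let $\Phi(p,z)=\Phi_1p+\Phi_2z$, and put
$$\Theta(p,\eta)=\Phi_1p+\Phi_2P(\eta)+(0,Q(\eta)).$$
A point $((p,z),y)$ of $\operatorname{gph}H$ determines $v$ linearly through $(0,v)=y-\Phi(p,z)$. It thus determines $\eta=z+\lambda v$ linearly as well. Hence metric regularity of $H$ implies that of $\Theta$.

The map $\Theta$ is Lipschitz between spaces of equal dimension, so its derivative is invertible almost everywhere near the origin. Consequently $\Phi_1$ is injective. Choose a linear surjection $J$ onto $\mathbb R^{n+1}$ whose kernel is the range of $\Phi_1$. Then
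$$\Psi(\eta)=J\Theta(p,\eta)$$
is independent of $p$, is metrically regular at the origin, and has the form $AP(\eta)+B\eta$.

By Theorem 4.1, $\Psi$ is locally injective. Since $\Phi_1$ is injective, so is $\Theta$. Thus $H^{-1}$ has a single-valued localization. The converse holds by definition. □

Together with Corollary 2.2, the case $k=0$, $\Phi=0$ gives the following.

COROLLARY 5.2. *At an axial pair where $f$ is continuously prox-regular,*
$$\operatorname{reg}\partial(f\circ\beta)=\begin{cases}\operatorname{reg}\partial f,&\text{if }\partial f\text{ is strongly regular},\\+\infty,&\text{otherwise}.\end{cases}$$

NOTE 5.3. Let $g$ be closed, proper and convex, and let $\phi$ and $G$ be $C^2$. The optimality system for minimizing $\phi(p)+g(G(p))$ is
$$0=\nabla\phi(p)+DG(p)^Tz,\qquad 0\in-G(p)+\partial g^*(z).$$
The conjugate $g^*$ is Lorentz invariant [20, Proposition 2.1]. So Theorem 5.1 applies whenever $G(\bar p)$ and the multiplier $\bar z$ lie on the axis.

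NOTE 5.4. None of the following three hypotheses can be omitted from Theorem 5.1, even when $k=0$, $\Phi=0$ and $g$ is semialgebraic.

*(i) The condition $n\ge2$.* For $n=1$, take $g=F_0$. Its gradient is metrically regular at the origin. It is not strongly regular there, since otherwise Corollary 2.2 would contradict Example 2.3.

*(ii) The axial position.* Take $F(r,t)=|r|+F_0(|r|-1,t)$ at $(1,0)$. It is $C^{1,1}$ near this point, and $\chi=1$. By Theorem 2.1, $\nabla g$ is metrically regular at $(\bar u,0)$. By (i), it is not locally injective.

*(iii) Prox-regularity.* Let $g$ be $\frac12\|(x,t)\|^2$ plus the indicator function of $\{x=0\}\cup\{t=0\}$. Then
$$(\partial g)^{-1}(y,b)=\{(y,0),(0,b)\}.$$
This map has the Aubin property at the origin and has no single-valued localization there.

## 6. The second order subdifferential and the generalized Hessian

Let $G$ be $C^{1,1}$ near the origin and $C^2$ away from it. Denote by $\mathcal H(G)$ the set of cluster points of $\nabla^2G(z)$ as $z\to0$, $z\ne0$. The generalized Hessian at the origin is $\operatorname{conv}\mathcal H(G)$; see [10]. If $\nabla G$ is differentiable at the origin, with derivative in $\mathcal H(G)$, the definition of the limiting subdifferential gives
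$$\partial^2G(0)(w)=\mathcal H(G)w.\tag{6.1}$$

THEOREM 6.1. *There are two $C^{1,1}$ profiles $F_0,F_1$ with the same value, gradient, second order subdifferential and generalized Hessian at the origin, whose lifts satisfy the following for every $n\ge2$.*

*(i) The map $\nabla g_0$ is not open on any neighbourhood of the origin.*

*(ii) The map $\nabla g_1$ is a bi-Lipschitz homeomorphism between neighbourhoods of the origin.*

*In particular, $\partial^2g_1(0)$ satisfies the Mordukhovich criterion and $\partial^2g_0(0)$ does not.*

*Proof.* Take $F_0$ from Example 2.3, which gives (i). Write its Hessian $H(\theta)$ in the fixed coordinates $(r,t)$. Then $H(0)=H(2\pi)=\operatorname{Diag}(2,-14)$. We construct $F_1$ by letting its Hessian run slowly through the loop $H$ inside small discs off the axis.

Choose a smooth function $\psi$ equal to $0$ on $(-\infty,1]$ and to $2\pi$ on $[2,\infty)$. For $k\ge1$ and $\eta\in\mathbb R^2\setminus\{0\}$, put
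$$\theta_k(\eta)=\psi\Big(\frac1k\log\frac{8^{-k}}{\|\eta\|}\Big),\qquad b_k(\eta)=\frac12\big\langle(H(\theta_k(\eta))-H(0))\eta,\eta\big\rangle,$$
and let $b_k(0)=0$. The function $b_k$ is smooth. It vanishes near the origin and for $\|\eta\|\ge8^{-k}$. The first and second derivatives of $\theta_k$ are $O(k^{-1}\|\eta\|^{-1})$ and $O(k^{-1}\|\eta\|^{-2})$. Hence, uniformly in $\eta$,
$$\nabla b_k=O(8^{-k}),\qquad \nabla^2b_k=H(\theta_k)-H(0)+O(1/k).\tag{6.2}$$

Define
$$F_1(r,t)=r^2-7t^2+\sum_{k\ge1}b_k(|r|-2^{-k},t).$$
The summands have disjoint supports, which avoid the line $r=0$. By (6.2), $F_1$ is $C^{1,1}$ and smooth away from the origin, and its gradient has derivative $H(0)$ at the origin. The set $\{H(\theta)\}$ is invariant under the change of variable $r\mapsto-r$. Therefore
$$\mathcal H(F_1)=\{H(\theta):\theta\in[0,2\pi]\}=\mathcal H(F_0).$$
By (2.2) and (6.1), the two profiles have the same second order subdifferential and generalized Hessian. In particular, $\nabla F_1$ is metrically regular at the origin.

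By (6.2), $\partial F_1/\partial r=(2+o(1))r$ near the origin. Thus $\chi=1/2$, and Theorem 2.1 shows that $\nabla g_1$ is metrically regular. It is strongly regular by Theorem 5.1 and Lipschitz by Lemma 1.1. This proves (ii). □

The profile $F_1$ is neither convex nor semialgebraic. Imposing both conditions near the reference point does not restore a transfer formula.

THEOREM 6.2. *Let*
$$F_\pm(r,t)=r^2+t^2\pm\Big(\frac{t^8}{t^4+r^2}+\frac38r^2\Big),\qquad F_\pm(0,0)=0.$$
*Near the origin, both profiles are $C^{1,1}$ and strongly convex. They have the same second order subdifferential and the same generalized Hessian at the origin. For every $n\ge2$, their lifts have different second order subdifferentials and different generalized Hessians at the origin.*

*Proof.* Let $\phi$ be the function in parentheses, and put $s=r^2/t^4\in[0,+\infty]$. Away from the origin,
$$\frac{\phi'_r}r=a(s):=\frac34-\frac2{(1+s)^2},\qquad \phi''_{rr}=b(s):=\frac34+\frac{6s-2}{(1+s)^3},$$
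while $\phi''_{rt}=O(|t|)$ and $\phi''_{tt}=O(t^2)$. Also $\nabla\phi(r,t)=(3r/4,0)+O(t^2)$. So (6.1) applies to $\pm\phi$ and to their lifts.

The range of $b$ is $[b(0),b(1)]=[-5/4,5/4]$. This gives strong convexity of $F_\pm$ near the origin. It also gives
$$\mathcal H(\phi)=\{\operatorname{Diag}(\sigma,0):|\sigma|\le5/4\}=\mathcal H(-\phi),$$
which proves the assertions about the profiles.

Let $\gamma$ be the lift of $\phi$. The common quadratic term shifts both second order objects by $2I$, so it suffices to compare $\gamma$ with $-\gamma$. By the Hessian formula [20, Theorem 7.1],
$$\mathcal H(\gamma)=\left\{\begin{pmatrix}a(s)I_n+(b(s)-a(s))uu^T&0\\0&0\end{pmatrix}:s\in[0,+\infty],\ \|u\|=1\right\}.$$
The trace equals $-5n/4$ at $s=0$. It never exceeds $5/4+3(n-1)/4<5n/4$. Hence $\operatorname{conv}\mathcal H(\gamma)$ differs from its negative, and the generalized Hessians differ.

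Fix a unit vector $e\in\mathbb R^n$. By (6.1), $\partial^2\gamma(0)(e,0)$ is the union of the spheres in $\mathbb R^n\times\{0\}$ with diameters $[a(s)e,b(s)e]$. The length
$$b(s)-a(s)=\frac{8s}{(1+s)^3}$$
has its unique maximum at $s=1/2$. So the points of this union farthest from the line $\mathbb Re$ all have $e$-coordinate
$$\frac{a(1/2)+b(1/2)}2=\frac{49}{108}.$$
For $-\gamma$ the corresponding coordinate is $-49/108$. Hence the second order subdifferentials differ. □

For $n=2$, the coordinates of $\beta(x,t)$ are the eigenvalues of
$$\frac1{\sqrt2}\begin{pmatrix}t+x_1&x_2\\x_2&t-x_1\end{pmatrix},$$
and this identification is an isometry for the Frobenius norm. Example 2.3 and Theorems 6.1 and 6.2 are therefore also counterexamples for spectral functions of symmetric matrices, and hence for Euclidean Jordan algebras in general.
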